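\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\RAND}{\mathsf{RAND}}
\newcommand{\NULL}{\mathsf{NULL}}
\newcommand{\DPI}{\mathsf{DecompPI}}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\ts}{\tau_{\mathrm{slow}}}
\newcommand{\ps}{p_{\mathrm{slow}}}
\newcommand{\tf}{\tau_{\mathrm{fast}}}
\newcommand{\pf}{p_{\mathrm{fast}}}

\title{Sharp Guarantees for Decomposed Policy Iteration\\ in Behavioral Health}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A digital health platform must decide each day which $B$ of its $N$ patients receive a scarce intervention. The policy $\DPI$ of Baek, Boutilier, Farias, J\'onasson and Yoeli ranks patients using a pilot in which eligible patients were treated at random with probability $\gamma$. In a two-state model, they guarantee a fraction $1/(2(1+\gamma\bar M))$ of the optimal improvement over never intervening. The parameter $\bar M$ is unbounded when habits are persistent. We prove that the same policy, in the same model, obtains at least the fraction
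\[
(1-\gamma)\,\frac{\ln(1+\kappa)}{\kappa+\ln(1+\kappa)},\qquad \kappa=\gamma\min\{W,\,N/B\},
\]
where $W\le 1+\bar M$ is the largest value of an isolated intervention. A companion bound strictly improves the earlier guarantee for every $\gamma$ and every instance it covers. If the pilot respects the budget ($\gamma N\le B$), our guarantees do not depend on patient behavior: the fraction is at least $1/3$, and at least $0.409$ for small $\gamma$. We also construct matching instances. They determine the worst-case ratio over instances with a given bound on $W$, up to a factor that tends to one as this bound grows, uniformly in $\gamma$. They also show that the limiting constant $1/2$ cannot be raised uniformly over instances, which settles a question left open in the earlier work.
\end{abstract}

\section{Introduction}

Many treatments work only if patients keep to a daily routine. Digital platforms can observe who has lapsed and respond with personal outreach, but they seldom have the staff to contact everyone. The benefit of such a platform therefore depends on how it ranks its patients.

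\citet{baek} study this problem for a tuberculosis adherence service in Kenya. Their policy, \emph{Decomposed Policy Iteration} ($\DPI$), uses pilot data to estimate how much an intervention raises each patient's future adherence, and it serves the patients with the largest estimates. Three features of this setting matter for its analysis.
\begin{enumerate}
\item Patients often recover without help. A policy should be judged by its \emph{improvement} over the policy $\NULL$ that never intervenes.
\item Habits can be persistent, so one successful intervention may pay off for much of the horizon.
\item The pilot faces a capacity constraint too. It cannot treat many more patients than the deployed policy will.
\end{enumerate}
These features lead to our question: \emph{How much of the optimal improvement does one step of policy iteration from a randomized pilot secure, when habits may be arbitrarily persistent?}

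\subsection{What does the Existing Guarantee Say?}

The main theorem of \citet[Theorem 2]{baek} concerns a model in which patient $i$ recovers with probability $p_i$, lapses with probability $g_i$, and has treatment effect $\tau_i$. For a pilot with intervention rate $\gamma$, it states that
\begin{equation}\label{eq:old}
\DPI(\gamma)-\NULL\;\ge\;\frac{\OPT-\NULL}{2(1+\gamma\bar M)},
\qquad \bar M=\max_i\frac{\tau_i(1-p_i-g_i)}{(p_i+g_i)(1-p_i)}>0 .
\end{equation}
A single patient with $p_i+g_i$ near zero can make this bound vacuous. The bound also never exceeds $1/2$. Its authors suggest that the stochastic structure of the model may permit a tighter guarantee, and they leave this open.

\subsection{This Paper}

Our first contribution is a stronger guarantee under the same assumptions (Section~\ref{s:perf}). The loss caused by the pilot is governed by the \emph{smaller} of a persistence parameter and the number of patients per unit of budget. A pilot that respects the budget therefore gives a constant-factor guarantee on every instance. The dependence on persistence improves by a logarithmic factor, and the guarantee approaches one when the pilot rate and the intervention values are small.

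Our second contribution is a matching family of instances (Section~\ref{s:tight}). It identifies $\ln(1+\kappa)/(\kappa+\ln(1+\kappa))$ as the asymptotically exact worst-case ratio. In particular, $1/2$ is the best constant that holds across all instances as $\gamma\bar M\to0$.

Our third contribution is to show that the constant-factor guarantee survives multiplicative errors in the intervention values (Section~\ref{s:robust}).

\section{Literature Review}

We group related work by whether the decision maker knows the dynamics, and we indicate which ideas we borrow.

\subsection{Known Model}

The problem is a finite-horizon restless bandit \citep{whittle}. For the average-reward criterion, index policies are asymptotically optimal under a stability condition \citep{weber}, and constant-factor approximations are available for structured classes \citep{guha}. In blocking bandits, the greedy policy asymptotically earns $1-1/e$ of the optimum \citep{basu}. These results do not cover the finite-horizon improvement objective or a ranking that is distorted by a pilot.

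\paragraph{Myopic policies.}
The proof of \eqref{eq:old} adapts the coupling of \citet{gong}, who obtain the ratio $1/2$ for reusable resources. For a class of stochastic depletion problems, \citet{chan} show that an $\alpha$-approximate myopic rule is a $(1+\alpha)$-approximation. \citet{atsidakou} prove a bound of the same form for blocking bandits with random delays. Our bounds share this additive form. The parameter $\beta$ below plays the role that curvature plays in \citet{conforti}.

\paragraph{Expiring opportunities.}
\citet{xu} show that a greedy rule can lose half of the optimum by taking a durable option while another option expires. Our hard instances use this familiar mechanism. The two-state model has no deadlines, so we create one from a large population that decays geometrically. We then arrange for the pilot to cause a second loss on the same instance.

\subsection{Unknown Model}

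Improving a base policy by one step is the idea behind rollout \citep{bertsekas}, and it performs well empirically in offline reinforcement learning \citep{brandfonbrener}. The closest work to ours is \citet{baek}, and we know of no later improvement of \eqref{eq:old}. The model, the policy and identity \eqref{eq:gain} are theirs.

Our analysis differs from theirs in two ways. First, we compare a policy with the optimum directly through the value function of a randomized policy. This is a coupled version of the performance difference identity of \citet{kakade}, and it is how $N/B$ enters. Second, we make this comparison at every rate in $[0,\gamma]$ and integrate the resulting inequalities, which produces the logarithm.

\section{Model and Policy}

We recall the model in Section~\ref{s:model} and the policy in Section~\ref{s:policy}. All proofs are in the e-companion.

\subsection{Two-State Model}\label{s:model}

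An instance has $N$ patients, $T$ periods, an integer budget $1\le B\le N$, and arbitrary initial states. The state $S_{it}\in\{0,1\}$ records whether patient $i$ is adherent in period $t$. Let $I_t=\{i:S_{it}=0\}$. A policy observes the states and chooses a set $A_t\subseteq I_t$ of at most $B$ patients. We write $A_{it}$ for the indicator of $i\in A_t$.

Patients then move independently. Patient $i$ moves from 0 to 1 with probability $p_i+\tau_iA_{it}$, and from 1 to 0 with probability $g_i$. The parameters satisfy $p_i,g_i\in[0,1/2]$ and $0<\tau_i\le1-p_i$. (Patients with $\tau_i=0$ contribute to no improvement and can be discarded.) With $a_i=p_i+g_i$ and $b_i=1-a_i$, the dynamics are
\begin{equation}\label{eq:dyn}
\Pr(S_{i,t+1}=1\mid\text{history},A_t)=p_i+b_iS_{it}+\tau_iA_{it}.
\end{equation}
The objective is $\bE\sumT\sum_iS_{i,t+1}$, and a policy's name also stands for its objective value. The policy $\OPT$ is optimal, and $\NULL$ never intervenes. We define $\bar M$ as in \eqref{eq:old}, with $\bar M=\infty$ if some $a_i=0$.

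\subsection{Decomposed Policy Iteration}\label{s:policy}

For $s\in[0,1]$, the policy $\RAND(s)$ treats each patient in state 0 independently with probability $s$. Suppose patient $i$ is in state 0 in period $t$ and follows $\RAND(s)$ from period $t+1$ on. The \emph{intervention value} $z^s_{it}$ is the increase in this patient's expected remaining reward from being treated in period $t$.

For $\gamma\in(0,1)$, the policy $\DPI(\gamma)$ chooses the $\min\{B,|I_t|\}$ patients of $I_t$ with the largest $z^\gamma_{it}$, breaking ties arbitrarily. We call $w_{it}=z^0_{it}$ the \emph{null intervention value}. Let $h_n(y)=\sum_{k=0}^{n-1}y^k$, with $h_0=0$.

\begin{lemma}\label{lem:values}
For all $i$, $t$ and $s$, we have $z^s_{it}=\tau_i\,h_{T-t+1}(b_i-s\tau_i)$. Under any policy $\ALG$, the expected reward of patient $i$ exceeds that under $\NULL$ by $\bE\sumT w_{it}A_{it}$. Hence
\begin{equation}\label{eq:gain}
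\ALG-\NULL=\bE\sumT\sum_{i\in A_t}w_{it}.
\end{equation}
\end{lemma}

Identity \eqref{eq:gain} is Proposition A1 of \citet{baek}.\footnote{Numbering refers to the arXiv version. Lemma A3 there has $\gamma\tau_ib_i/(1-p_i)$ where our formula for $z^\gamma_{it}$ has $\gamma\tau_i$. The two agree when $g_i=0$. In general, a two-period calculation from \eqref{eq:dyn} gives $\tau_i(1+b_i-\gamma\tau_i)$, as in our formula. We do not use that lemma, and Theorem~\ref{thm:linear} shows that \eqref{eq:old} holds as stated.}

\section{Theoretical Guarantees}

We state the guarantees in Section~\ref{s:perf}, their tightness in Section~\ref{s:tight}, and their robustness in Section~\ref{s:robust}. Define
\[
W=\max_iw_{i1},\qquad
\beta=\max\Big\{\max_i\tau_i,\ \frac{W}{1+W}\Big\}\le1,\qquad
\Lambda(y)=\frac{y}{\ln(1+y)}\quad(y>0).
\]
The function $\Lambda$ is increasing and tends to 1 as $y\to0$. We always have $W\le\min\{T,1+\bar M\}$ (Lemma~\ref{lem:basic}).

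\subsection{Performance Guarantee}\label{s:perf}

\begin{theorem}[Main Result]\label{thm:main}
For every instance and every $\gamma\in(0,1)$, with $\kappa=\gamma\min\{W,N/B\}$,
\[
\DPI(\gamma)-\NULL\;\ge\;\frac{\OPT-\NULL}{\beta+\Lambda(\kappa)/(1-\gamma)}
\;\ge\;\frac{(1-\gamma)\ln(1+\kappa)}{\kappa+\ln(1+\kappa)}\,(\OPT-\NULL).
\]
\end{theorem}

The factor $1-\gamma$ accounts for discrete time and is minor when the pilot rate is small. The following companion bound remains effective as $\gamma$ approaches one.

\begin{theorem}\label{thm:linear}
For every instance and every $\gamma\in(0,1)$,
\[
\DPI(\gamma)-\NULL\;\ge\;\frac{\OPT-\NULL}{2+\gamma\min\{(1+\gamma)\bar M,\ N/B\}}.
\]
\end{theorem}

Since $1+\gamma<2$, Theorem~\ref{thm:linear} strictly improves the ratio in \eqref{eq:old} whenever $\bar M>0$.

The condition $\gamma N\le B$ says that the pilot stays within the budget in expectation, whatever the states of the patients. It is the condition under which \citet[Theorem 1]{baek} show that $\DPI$ does at least as well as a random baseline. Substituting it into the two theorems gives a comparison with the optimum.

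\begin{corollary}[Pilots within budget]\label{cor:budget}
If $\gamma N\le B$, then for all patient parameters, horizons and initial states,
\[
\DPI(\gamma)-\NULL\;\ge\;\max\Big\{\frac13,\ (1-\gamma)\frac{\ln2}{1+\ln2}\Big\}(\OPT-\NULL).
\]
\end{corollary}

Here $\ln2/(1+\ln2)>0.409$. Over the same class of instances, \eqref{eq:old} gives no positive constant.

Two comments help to interpret these results. First, the pilot undervalues an intervention today because it might have treated the patient later anyway. In each period, the total undervaluation that accrues is at most $\gamma$ times the sum of the indices of the patients in state 0. The policy serves the $B$ largest indices, so it collects at least a fraction $B/N$ of that sum. This is why persistence drops out of the guarantee.

Second, Theorem~\ref{thm:main} can exceed $1/2$. On a fixed instance, its ratio tends to $1/(1+\beta)$ as $\gamma\to0$, which is larger than $1/2$ unless some $\tau_i=1$. For example, suppose $\tau_i\le0.1$ and $p_i+g_i\ge0.2$ for all $i$, and $\gamma=1/8$. Then $W\le1/2$ and $\beta\le1/3$, and the ratio is at least $0.66$.

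\subsection{Tightness}\label{s:tight}

\begin{theorem}\label{thm:tight}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. For all $\gamma\in(0,1)$, all $\omega\ge C$ and all integers $B\ge C\gamma$, there is an instance with budget $B$, $W\le\omega$ and $\bar M\le C\omega$ on which
\[
0<\DPI(\gamma)-\NULL\;\le\;\frac{1+\eta}{1+\Lambda(\gamma\omega)}\,(\OPT-\NULL).
\]
Its number of patients is bounded by a function of $(\eta,\omega,B)$ alone.
\end{theorem}

Let $\mathcal R(\gamma,\omega)$ be the infimum of $(\DPI(\gamma)-\NULL)/(\OPT-\NULL)$ over all instances with $W\le\omega$ and $\OPT>\NULL$.

\begin{corollary}[Exact worst-case ratio]\label{cor:exact}
As $\omega\to\infty$, uniformly in $\gamma\in(0,1)$,
\[
\mathcal R(\gamma,\omega)=(1+o(1))\,\frac{\ln(1+\gamma\omega)}{\gamma\omega+\ln(1+\gamma\omega)}.
\]
\end{corollary}

These statements have three consequences.
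\begin{enumerate}
\item Fix $y>0$ and any budget $B$, take $\omega=y/\gamma$, and let $\gamma\to0$. The worst-case ratio over instances with $\kappa\le y$ tends to $1/(1+\Lambda(y))$. The function of $\kappa$ in Theorem~\ref{thm:main} is therefore best possible at every point.
\item Fix $\eta$, $\omega$ and $B$, and let $\gamma\to0$. Then $\gamma\bar M\to0$ and eventually $\gamma N\le B$, yet the ratio is at most $(1+\eta)/2$. The constant 2 in \eqref{eq:old} and in Theorem~\ref{thm:linear} cannot be lowered.
\item In terms of the original parameter, the worst-case ratio over instances with $\gamma\bar M\le y$ is $\Theta(\ln y/y)$ as $y\to\infty$. The lower bound follows from Corollary~\ref{cor:exact} and $W\le1+\bar M$. The upper bound is Theorem~\ref{thm:tight} with $\omega=y/(C\gamma)$.
\end{enumerate}

\subsection{Robustness to Estimation Errors}\label{s:robust}

A platform works with estimates of the intervention values. The next result strengthens Theorem 3 of \citet{baek}, in which the ratio is $c_1/(2c_2(1+\gamma\bar M))$.

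\begin{theorem}\label{thm:robust}
Let $0<c_1\le c_2$, and suppose $c_1z^\gamma_{it}\le\hat z_{it}\le c_2z^\gamma_{it}$ for all $i$ and $t$. If $\ALG$ chooses the $\min\{B,|I_t|\}$ patients of $I_t$ with the largest $\hat z_{it}$, then
\[
\ALG-\NULL\;\ge\;\frac{c_1}{c_2}\cdot\frac{\OPT-\NULL}{2+\gamma\min\{(1+\gamma)\bar M,\ N/B\}}.
\]
\end{theorem}

\section{Conclusions, Implications, and Future Directions}

We have determined the asymptotic worst-case performance of $\DPI$ in the two-state model. We have also shown that the policy is a constant-factor approximation whenever its pilot respects the budget.

\subsection{Managerial Implications}

To evaluate \eqref{eq:old}, an organization needs a bound on the parameters of its most persistent patient. Corollary~\ref{cor:budget} needs only the pilot rate, the enrollment and the capacity. Our bounds also cover a scale-up in which capacity per patient falls to a fraction $1/r$ of the pilot rate. In that case $\kappa\le r$, and the guarantee is at least $(1-\gamma)\ln(1+r)/(r+\ln(1+r))$.

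\subsection{Limitations and Future Directions}

We have not found the exact ratio under a constraint on $\gamma N/B$ alone. For $\gamma N\le B$ and $\gamma\to0$, it lies between $\ln2/(1+\ln2)$ and $1/2$. Our hard instances have very large populations, and we do not claim that the dependence on $\beta$ is optimal. Finally, the proofs use the linear dynamics \eqref{eq:dyn}, so richer models of patient behavior would need a different comparison argument.

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{A\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{proposition}{0}\renewcommand{\theproposition}{A\arabic{proposition}}

\section*{E-companion}

\section{Table of Notation}

\begin{center}
\begin{tabular}{@{}cl@{}}
\toprule
Notation & Meaning\\ \midrule
$a_i,\ b_i$ & $p_i+g_i$ and $1-p_i-g_i$\\
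$h_n(y),\ e_n(y)$ & $1+y+\dots+y^{n-1}$ and $y^n/h_n(y)$\\
$z^s_{it},\ w_{it}$ & Intervention values under $\RAND(s)$ and under $\NULL$\\
$I_t,\ A_t$ & Patients in state 0, and patients chosen, under the policy being analyzed\\
$Y_t(s)$ & Sum of the $\min\{B,|I_t|\}$ largest values $z^s_{jt}$ with $j\in I_t$\\
$\sigma_{it}$ & Credit for an intervention, defined after \eqref{eq:Q}\\
$x_{it}$ & Transformed index $z^\gamma_{it}/(1-\gamma z^\gamma_{it})$\\
$K,\ \ell(c)$ & $1+\gamma^2/(2-\gamma)$ and $-\ln(1-c)/c$\\
$y^+,\ y^-$ & $\max\{y,0\}$ and $\max\{-y,0\}$\\
\bottomrule
\end{tabular}
\end{center}

We drop the subscripts $i$ and $t$ when they are fixed. In period $t$, we write $n=T-t+1$.

\section{Proof of Theorem~\ref{thm:main}}

The proof has three steps. We state them first and prove them in the subsections that follow.

\paragraph{Step 1.}
We bound the gap between $\OPT$ and an arbitrary policy using the intervention values of an arbitrary rate $s$. For a given patient, put $H_n=h_n(b)$ and
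\begin{equation}\label{eq:Q}
Q_0=0,\qquad Q_{n+1}=1+(b-\tau)^+Q_n-(\tau-b)^+H_n .
\end{equation}
Let $\sigma_{it}=\tau_iQ_{T-t+1}$, computed with the parameters of patient $i$.

\begin{proposition}\label{prop:compare}
We have $(1-\beta)w_{it}\le\sigma_{it}\le w_{it}$ for all $i$ and $t$. For every policy $\ALG$ and every $s\in[0,1]$,
\begin{equation}\label{eq:compare}
\OPT-\ALG\;\le\;\Big(1+\frac{sN}{B}\Big)\,\bE\sumT Y_t(s)\;-\;\bE\sumT\sum_{i\in A_t}\sigma_{it}.
\end{equation}
\end{proposition}

\paragraph{Step 2.}
We show that the index $z^\gamma$ bounds $w$ from below, and bounds $z^s$ from above for each $s\le\gamma$.

\begin{proposition}\label{prop:index}
For every patient and period, $\gamma z^\gamma<1$. With $x=z^\gamma/(1-\gamma z^\gamma)$,
\begin{align}
\ln(1+\gamma x)&\le\gamma\,\ell(\gamma\tau)\,w\le\gamma\,\ell(\gamma)\,w,\label{eq:lower}\\
z^s&\le\frac{Kx}{1+sx}\qquad\text{for all }s\in[0,\gamma].\label{eq:upper}
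\end{align}
Moreover, $K\ell(\gamma)\le1/(1-\gamma)$.
\end{proposition}

\paragraph{Step 3.}
We apply Steps 1 and 2 to $\DPI(\gamma)$, once at $s=0$ and once integrated over $s\in[0,\gamma]$.

\begin{proposition}\label{prop:combine}
Let $G=\DPI(\gamma)-\NULL$ and $\Xi=\OPT-\NULL-\beta G$. Then
\[
\Xi\le K\ell(\gamma)\,\min\{\Lambda(\gamma W),\ \Lambda(\gamma N/B)\}\,G .
\]
\end{proposition}

The minimum equals $\Lambda(\kappa)$, and $K\ell(\gamma)\le1/(1-\gamma)$. This gives the first inequality of Theorem~\ref{thm:main}. The second follows from $\beta\le1/(1-\gamma)$.

\subsection{Preliminaries and sample path coupling}\label{s:coupling}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
Under $\RAND(s)$, equation \eqref{eq:dyn} gives $\bE[S_{t+1}\mid S_t]=p+s\tau+(b-s\tau)S_t$. An intervention in period $t$ therefore raises $\bE S_{t+1+k}$ by $\tau(b-s\tau)^k$. Summing over $k=0,\dots,T-t$ gives the formula for $z^s_t$.

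Next, let $d_t=\bE S^{\ALG}_t-\bE S^{\NULL}_t$. Then $d_1=0$ and $d_{t+1}=bd_t+\tau\,\bE A_{it}$ by \eqref{eq:dyn}. Hence $\sum_{t=2}^{T+1}d_t=\sumT\tau h_{T-t+1}(b)\,\bE A_{it}$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $s\in[0,1]$, $\rho=b-s\tau$ and $n\ge1$. Then
\[
\rho\ge-sg\ge-\tfrac12,\qquad
\tfrac12\le\min\{1,1+\rho\}\le h_n(\rho)\le h_n(b)\le n .
\]
In particular, $0<z^s_{it}\le w_{it}\le W\le T$. If $\bar M<\infty$, then $w_{it}\le\tau_i/a_i\le1+\bar M$.
\end{lemma}

\begin{proof}
Since $\tau\le1-p=b+g$, we have $\rho\ge(1-s)b-sg\ge-sg$. The bounds on $h_n(\rho)$ are immediate if $\rho\ge0$. If $\rho<0$, the terms of $h_n(\rho)$ alternate in sign and decrease in size, so $1+\rho\le h_n(\rho)\le1\le h_n(b)$. Finally, $h_n(b)\le1/a$ and $\tau/a=\tau+\tau b/a\le1+\bar M$.
\end{proof}

We run all policies on one probability space. Let $\zeta_{it}$ be independent uniform variables on $[0,1]$. Under every policy, set
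\[
S_{i,t+1}=\mathbf 1\{\zeta_{it}\le p_i+b_iS_{it}+\tau_iA_{it}\}.
\]
Each policy then has the dynamics \eqref{eq:dyn}.

\subsection{Step 1: Proof of Proposition~\ref{prop:compare}}

Fix a patient and $s\in[0,1]$. Put $P_n=h_n(b-s\tau)$, so that $P_{n+1}=1+(b-s\tau)P_n$ and $0\le P_n\le H_n$.

\paragraph{Bounds on $Q_n$.}
We claim that
\begin{equation}\label{eq:sandwich}
0\le(1-\beta)H_n\le Q_n\le P_n\le H_n\qquad(0\le n\le T).
\end{equation}
All terms vanish at $n=0$. If $\tau>b$, then
\[
Q_{n+1}=H_{n+1}-\tau H_n\ge(1-\tau)H_{n+1}\ge(1-\beta)H_{n+1},
\]
and $Q_{n+1}\le1-(\tau-b)P_n\le P_{n+1}$.

If $\tau\le b$, then $Q_n=h_n(b-\tau)\le P_n$. By induction,
\[
Q_{n+1}\ge1+(b-\tau)(1-\beta)H_n=(1-\beta)H_{n+1}+\beta-(1-\beta)\tau H_n\ge(1-\beta)H_{n+1},
\]
because $\tau H_n\le W$ and $(1-\beta)W\le\beta$. This proves \eqref{eq:sandwich}. Multiplying by $\tau$ gives the bounds on $\sigma$.

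\paragraph{A one-period inequality.}
Let $S$ and $A$ be the patient's state and action in period $t$ under $\ALG$. Let $S^*$ and $A^*$ be those under $\OPT$, and put $\Delta_t=S^*-S$. Define
\[
\phi_n(y)=P_n\,y^+-Q_n\,y^- .
\]
Condition on both histories and both actions in period $t$. The thresholds for $\zeta_{it}$ under the two policies differ by $y=b\Delta_t+\tau(A^*-A)$. So $\Delta_{t+1}$ equals the sign of $y$ with probability $|y|$, and is zero otherwise. The conditional mean of $\phi_n(\Delta_{t+1})$ is therefore $\phi_n(y)$. We claim that
\begin{equation}\label{eq:drift}
\Delta_t+\phi_n(y)-\phi_{n+1}(\Delta_t)\le(1-S)(A^*+s)\,\tau P_n-A\,\tau Q_n .
\end{equation}
By \eqref{eq:sandwich}, both slopes of $\phi_n$ are at least $Q_n\ge0$. Thus $\phi_n(y)\le\phi_n(b\Delta_t+\tau A^*)-A\tau Q_n$, and it suffices to show that
\[
J:=\Delta_t+\phi_n(b\Delta_t+\tau A^*)-\phi_{n+1}(\Delta_t)\le(1-S)(A^*+s)\tau P_n .
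\]
There are three cases.
\begin{itemize}
\item If $\Delta_t=0$, then $J=A^*\tau P_n$, and $A^*=1$ forces $S=S^*=0$.
\item If $\Delta_t=1$, then $S=0$ and $A^*=0$. So $J=1+bP_n-P_{n+1}=s\tau P_n$.
\item If $\Delta_t=-1$, then monotonicity of $\phi_n$ and \eqref{eq:Q} give
\[
J\le-1+\phi_n(\tau-b)+Q_{n+1}=(\tau-b)^+(P_n-H_n)\le0 .
\]
\end{itemize}
This proves \eqref{eq:drift}.

\paragraph{Summation.}
Take expectations in \eqref{eq:drift} and sum over $t=1,\dots,T$. The $\phi$ terms telescope. Since $\Delta_1=0$ and $\phi_1(y)=y$, the left side sums to $\bE\sum_{t=2}^{T+1}\Delta_t$. Summing also over patients yields
\[
\OPT-\ALG\le\bE\sumT\Big[\sum_{j\in I_t}(A^*_{jt}+s)z^s_{jt}-\sum_{i\in A_t}\sigma_{it}\Big].
\]
The optimal policy chooses at most $B$ patients, so $\sum_{j\in I_t}A^*_{jt}z^s_{jt}\le Y_t(s)$. Also,
\[
\sum_{j\in I_t}z^s_{jt}\le\max\{1,|I_t|/B\}\,Y_t(s)\le(N/B)\,Y_t(s).
\]
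This proves \eqref{eq:compare}.\qed

\subsection{Step 2: Proof of Proposition~\ref{prop:index}}

\paragraph{Proof of \eqref{eq:lower}.}
Let $c=\gamma\tau\in(0,1)$ and $F_n=c\,h_n(b-c)\ge0$, so that $F_n=\gamma z^\gamma$. We show by induction that $1-F_n\ge(1-c)^{H_n}$. Both sides equal 1 at $n=0$. For the inductive step,
\[
1-F_{n+1}=1-c-(b-c)F_n\ge(1-c)(1-bF_n)\ge(1-c)(1-F_n)^b\ge(1-c)^{1+bH_n}.
\]
The first inequality uses $bc\le c$. The second is Bernoulli's inequality for $b\in[0,1]$. Hence $F_n<1$, and
\[
\ln(1+\gamma x)=-\ln(1-F_n)\le c\,\ell(c)H_n=\gamma\,\ell(c)\,w .
\]
The function $\ell(c)=\sum_{k\ge0}c^k/(k+1)$ is increasing, so $\ell(c)\le\ell(\gamma)$.

\paragraph{Proof of \eqref{eq:upper}.}
The identity $(1-y)h_n(y)+y^n=1$ gives $1/h_n(y)=1-y+e_n(y)$. Since $1/x=1/z^\gamma-\gamma$, we obtain
\begin{equation}\label{eq:recip}
\frac{\tau}{z^s}=a+s\tau+e_n(b-s\tau),\qquad \frac{\tau}{x}=a+e_n(b-\gamma\tau).
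\end{equation}
So \eqref{eq:upper} is equivalent to
\begin{equation}\label{eq:goal}
a+s\tau+e_n(b-\gamma\tau)\le K\big(a+s\tau+e_n(b-s\tau)\big).
\end{equation}
The function $e_n$ is increasing on $[0,1]$, because $1/e_n(y)=\sum_{k=1}^ny^{-k}$. For odd $n$ it is increasing on $[-1/2,1]$, because $e_n(-u)=-(1+u)u^n/(1+u^n)$. Thus \eqref{eq:goal} holds with 1 in place of $K$ if $b\ge\gamma\tau$ or if $n$ is odd.

In the remaining case, $n$ is even and $u=\gamma\tau-b>0$. Then $e_n(b-s\tau)\ge0$. Lemma~\ref{lem:basic} gives $u\le\gamma g\le\min\{\gamma a,\gamma/2\}$ and $h_n(-u)\ge1-u$. Therefore
\[
e_n(-u)\le\frac{u^2}{1-u}\le\gamma a\cdot\frac{\gamma}{2-\gamma}=(K-1)a,
\]
which implies \eqref{eq:goal}.

\paragraph{The constant.}
We have $(1-\gamma)\ell(\gamma)=1-\sum_{k\ge1}\gamma^k/(k(k+1))\le1-\gamma/2$. Also, $K(1-\gamma/2)=1-\gamma/2+\gamma^2/2\le1$. Hence $K\ell(\gamma)\le1/(1-\gamma)$.\qed

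\subsection{Step 3: Proof of Proposition~\ref{prop:combine}}

Apply Proposition~\ref{prop:compare} to $\DPI(\gamma)$. By \eqref{eq:gain} and $\sigma\ge(1-\beta)w$,
\begin{equation}\label{eq:Xi}
\Xi\le(1+sN/B)\,\bE\sumT Y_t(s)\qquad(0\le s\le\gamma).
\end{equation}
The transformed index $x$ is an increasing function of $z^\gamma$, and this function is the same for all patients. So $A_t$ holds the largest values of $x$ in $I_t$. This gives the following \emph{matching property}: any $|A_t|$ patients of $I_t$ can be paired one-to-one with the patients of $A_t$ so that $x_{jt}\le x_{it}$ whenever $j$ is paired with $i\in A_t$.

\paragraph{The bound in $W$.}
For such a pair, \eqref{eq:upper} at $s=0$ gives $w_{jt}\le Kx_{it}$. Using $\ln(1+Ky)\le K\ln(1+y)$ and then \eqref{eq:lower},
\begin{equation}\label{eq:pair}
\gamma w_{jt}=\Lambda(\gamma w_{jt})\ln(1+\gamma w_{jt})
\le\Lambda(\gamma W)\,K\ln(1+\gamma x_{it})
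\le\Lambda(\gamma W)\,K\ell(\gamma\tau_i)\,\gamma w_{it}.
\end{equation}
Hence $Y_t(0)\le K\ell(\gamma)\Lambda(\gamma W)\sum_{i\in A_t}w_{it}$. Now \eqref{eq:Xi} at $s=0$ and \eqref{eq:gain} give $\Xi\le K\ell(\gamma)\Lambda(\gamma W)G$.

\paragraph{The bound in $N/B$.}
The function $x\mapsto x/(1+sx)$ is increasing. By \eqref{eq:Xi}, \eqref{eq:upper} and the matching property,
\[
\frac{\Xi}{1+sN/B}\le K\,\bE\sumT\sum_{i\in A_t}\frac{x_{it}}{1+sx_{it}}\qquad(0\le s\le\gamma).
\]
The sets $A_t$ are those of $\DPI(\gamma)$ and do not depend on $s$. Integrating over $s\in[0,\gamma]$ and using \eqref{eq:lower} and \eqref{eq:gain},
\[
\Xi\,\frac{\ln(1+\gamma N/B)}{N/B}\le K\,\bE\sumT\sum_{i\in A_t}\ln(1+\gamma x_{it})\le K\ell(\gamma)\,\gamma\,G .
\]
This is $\Xi\le K\ell(\gamma)\Lambda(\gamma N/B)G$.\qed

\section{Proofs of Theorems~\ref{thm:linear} and~\ref{thm:robust}}

Theorem~\ref{thm:linear} is the case $c_1=c_2=1$ of Theorem~\ref{thm:robust}. We need two inequalities for a single patient. Throughout this section, $\rho=b-\gamma\tau$ and $P_n=h_n(\rho)$.

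\begin{lemma}\label{lem:wz}
If $\bar M<\infty$, then $w\le(1+\gamma)(1+\gamma\bar M)z^\gamma$.
\end{lemma}

\begin{proof}
If $\rho^n\le b^n$, then Lemma~\ref{lem:basic} gives
\[
\frac{H_n}{P_n}=\frac{1-b^n}{1-\rho^n}\Big(1+\frac{\gamma\tau}{a}\Big)\le1+\gamma(1+\bar M)\le(1+\gamma)(1+\gamma\bar M).
\]
Otherwise $n$ is even and $u=-\rho$ satisfies $b<u\le\gamma/2$. Since $h_n(y)=(1+y)h_{n/2}(y^2)$,
\[
\frac{H_n}{P_n}\le\frac{1+b}{1-u}=1+\frac{\gamma\tau}{1-u}\le1+\gamma(1+\gamma)\tau .
\]
Finally, $\tau=\frac{\tau g}{1-p}+\frac{\tau b}{1-p}\le\frac12+\bar M$. So the right side is at most $1+\gamma+\gamma(1+\gamma)\bar M$.
\end{proof}

\begin{lemma}\label{lem:credit}
We have $(1+\gamma)z^\gamma\le w+\sigma$.
\end{lemma}

\begin{proof}
We must show that $Z:=H_n+Q_n-(1+\gamma)P_n\ge0$. This is clear for $n=1$, so let $n\ge2$.

Suppose first that $\rho\ge0$. We claim that $P_n\le(1-\gamma)H_n+\gamma Q_n$. If $\tau\le b$, this is convexity of $h_n$ on $[0,1]$. If $\tau>b$, it follows from
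\[
P_n=1+\rho P_{n-1}\le1+\rho H_{n-1}=(1-\gamma)H_n+\gamma Q_n .
\]
Adding $\gamma P_n\le\gamma H_n$ gives $(1+\gamma)P_n\le H_n+\gamma Q_n\le H_n+Q_n$.

Now suppose that $u=-\rho>0$. Then $\tau>b$, and the three recursions give
\[
Z=1-\gamma-(\tau-2b)H_{n-1}+(1+\gamma)uP_{n-1}.
\]
If $\tau\le2b$, we are done. Otherwise $b<1/2$. Since $1+b-\tau\ge1-g\ge1/2$,
\[
(\tau-2b)H_{n-1}\le\frac{\tau-2b}{1-b}=\tau-b-\frac{b(1+b-\tau)}{1-b}\le u+(1-\gamma)\tau-\frac b2 .
\]
Using $P_{n-1}\ge1/2$ and $u\le1/2$, we conclude that
\[
Z\ge(1-\gamma)\Big(1-\tau-\frac u2\Big)+\frac b2\ge\frac{1-\gamma}{2}\,(1+b-\tau-u)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $\theta=c_2/c_1\ge1$. Because $\ALG$ chooses the largest estimates, $Y_t(\gamma)\le\theta\sum_{i\in A_t}z^\gamma_{it}$.

Apply \eqref{eq:compare} with $s=\gamma$, and use $\sigma\ge0$, $z^\gamma\le w$ and \eqref{eq:gain}. This gives
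\[
\OPT-\NULL\le\big(1+\theta(1+\gamma N/B)\big)(\ALG-\NULL)\le\theta(2+\gamma N/B)(\ALG-\NULL).
\]
If $\bar M<\infty$, then Lemmas~\ref{lem:wz} and~\ref{lem:credit} give
\[
Y_t(0)\le\theta(1+\gamma)(1+\gamma\bar M)\sum_{i\in A_t}z^\gamma_{it}
\le\theta\sum_{i\in A_t}\big(w_{it}+\sigma_{it}+\gamma(1+\gamma)\bar Mw_{it}\big).
\]
Apply \eqref{eq:compare} with $s=0$, and use $(\theta-1)\sigma\le(\theta-1)w$. We obtain
\[
\OPT-\ALG\le\big(2\theta-1+\theta\gamma(1+\gamma)\bar M\big)(\ALG-\NULL).
\]
Adding $\ALG-\NULL$ to both sides completes the proof.
\end{proof}

\section{Proofs for Section~\ref{s:tight}}

\subsection{Proof of Theorem~\ref{thm:tight}}

The instance has \emph{slow} patients, who can wait, and \emph{fast} patients, who recover on their own by about period $L$. The policy $\DPI(\gamma)$ spends the first $L$ periods on the slow patients. A better policy serves the fast patients first and the slow patients afterwards.

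\paragraph{The instance.}
Choose an integer $k\ge10$ such that $\eps=1/k$ satisfies $(1+8\eps)(1+\eps)/(1-5\eps)\le1+\eta$. Put
\[
U=\frac{\omega}{1+\eps},\qquad V=\frac{U}{1+\eps},\qquad v=\frac{\ln(1+\gamma U)}{\gamma},\qquad \mu=\eps Bv .
\]
We have $\ln(1+U)\le v\le U$. We can therefore fix $C\ge6k^3$, depending only on $k$, so that $\omega\ge C$ implies
\begin{equation}\label{eq:large}
V\ge1,\qquad \eps^2v\ge2,\qquad e^{-\eps^3v/6}\le\eps .
\end{equation}
Let $L$ be a large multiple of $k$, and let $T=(k+1)L$. Every requirement on $L$ below depends only on $(k,\omega,B)$. All patients start in state 0 and have $g_i=0$. There are two classes:
\begin{itemize}
\item $m=\lfloor(1+4\eps)\mu\rfloor$ slow patients, with $\ts=\eps v/L$ and $\ps=\eps\ts/U$;
\item $\lceil(1-\pf)^{-(1-\eps)L}\rceil$ fast patients, with $\tf=1/2$ and $\pf=1/(2V)$.
\end{itemize}
Since $\ts\le\eps U/L$ and $\ps\le\eps^2/L$, the parameters are admissible for large $L$. Slow patients have $w\le\ts T=(1+\eps)v\le\omega$. Fast patients have $w\le V\le\omega$. Because $g_i=0$, we have $\bar M=\max_i\tau_i/p_i=kU\le C\omega$. Finally, $m\le2BU$, so $N$ is bounded independently of $\gamma$.

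\paragraph{Step 1: Slow patients have priority through period $L$.}
Let $\gamma'=\gamma+\eps/U$, so that $\ps+\gamma\ts=\gamma'\ts$. The function $y\mapsto\ln(1+yU)/y$ is decreasing, so $\gamma'v\ge\ln(1+\gamma'U)$. For $t\le L$ we have $n\ts>v$. The index of a slow patient is then
\[
\frac{1-(1-\gamma'\ts)^n}{\gamma'}>\frac{1-e^{-\gamma'v}}{\gamma'}\ge\frac{1}{1/U+\gamma'}=\frac{1}{1/V+\gamma}.
\]
For a fast patient, $1-\pf-\gamma\tf\ge0$. Its index is therefore at most $\tf/(\pf+\gamma\tf)=1/(1/V+\gamma)$.

\paragraph{Step 2: Slow patients are unlikely to run out.}
Fix $t_0\le2L$ and a policy that gives at most $BL$ interventions to slow patients in periods $1,\dots,t_0$. Let $X$ be the number of slow patients who move to state 1 in these periods. Reveal the transitions one at a time. Then $X$ is a sum of indicators whose conditional probabilities add up to at most
\[
BL\ts+2Lm\ps\le\mu+2\eps^2m\le(1+\eps)\mu=:\bar\mu .
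\]
An indicator with conditional mean $q$ multiplies $(1+\eps)^X$ by a factor with conditional mean $1+\eps q\le e^{\eps q}$. Hence $\bE(1+\eps)^X\le e^{\eps\bar\mu}$. By Markov's inequality and $(1+\eps)\ln(1+\eps)-\eps\ge\eps^2/3$,
\[
\Pr\big(X\ge(1+3\eps)\mu\big)\le\Pr\big(X\ge(1+\eps)\bar\mu\big)\le e^{-\eps^3Bv/3}=:\xi .
\]
By \eqref{eq:large}, $m-(1+3\eps)\mu\ge\eps\mu-1\ge B$. So with probability at least $1-\xi$, at least $B$ slow patients are in state 0 throughout these periods.

The assumption $B\ge C\gamma$ gives $\eps^3B/6\ge\gamma$. With \eqref{eq:large}, this yields $\xi\le\eps e^{-\gamma v}$. Also, $U/v=(e^{\gamma v}-1)/(\gamma v)\le e^{\gamma v}$. Thus
\begin{equation}\label{eq:xi}
\xi\le\eps\qquad\text{and}\qquad\xi U\le\eps v .
\end{equation}

\paragraph{Step 3: An upper bound for $\DPI(\gamma)$.}
We split the improvement into three parts, using Lemma~\ref{lem:values} for the last two.
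\begin{itemize}
\item Slow patients contribute at most $mT\le(1+4\eps)(1+\eps)BLv$.
\item By Steps 1 and 2, the probability that some fast patient is chosen in periods $1,\dots,L$ is at most $\xi$. By \eqref{eq:xi}, these interventions contribute at most $\xi BLV\le\eps BLv$.
\item A fast patient is in state 0 in period $t$ with probability at most $(1-\pf)^{t-1}$. Interventions on fast patients after period $L$ therefore contribute at most
\[
V\cdot2(1-\pf)^{-(1-\eps)L}\cdot\frac{(1-\pf)^L}{\pf}=4V^2(1-\pf)^{\eps L}.
\]
For large $L$, this is at most $\eps BL\le\eps BLv$.
\end{itemize}
In total, $\DPI(\gamma)-\NULL\le(1+8\eps)BLv$. The improvement is positive by \eqref{eq:gain}, since the policy intervenes in period 1.

\paragraph{Step 4: A lower bound for $\OPT$.}
Consider the following policy. In each of the first $(1-2\eps)L$ periods, it chooses as many fast patients as it can. In each of the periods $L+1,\dots,2L$, it chooses as many slow patients as it can. It is idle otherwise.

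In the coupling of Section~\ref{s:coupling}, count the fast patients with $\zeta_{it}>\pf$ for all $t\le(1-2\eps)L$. During the first phase, such a patient stays in state 0 until chosen. Their number is binomial with mean at least $(1-\pf)^{-\eps L}$. For large $L$, Chebyshev's inequality shows that it is at least $BL$ with probability at least $1-\eps$. On that event the policy uses its whole budget throughout the first phase. Each of these interventions has $w\ge V(1-(1-\pf)^L)\ge(1-\eps)V$ for large $L$. By \eqref{eq:gain}, the first phase contributes at least
\[
(1-\eps)^2(1-2\eps)BLV\ge(1-5\eps)BLU .
\]
By Step 2, the policy uses its whole budget throughout the second phase with probability at least $1-\eps$. Each of these interventions has
\[
w\ge\ts(k-1)L\,(1-\ps)^{kL}\ge(1-\eps)^2v .
\]
The second phase therefore contributes at least $(1-3\eps)BLv$.

Since $U/v=\Lambda(\gamma U)\ge\Lambda(\gamma\omega)/(1+\eps)$, we obtain
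\[
\OPT-\NULL\ge(1-5\eps)BL(U+v)\ge\frac{1-5\eps}{1+\eps}\,BLv\,\big(1+\Lambda(\gamma\omega)\big).
\]
Together with Step 3 and the choice of $k$, this proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:exact}}

To obtain uniformity in $\gamma$, we replace the factor $1-\gamma$ by an additive constant.

\begin{lemma}\label{lem:additive}
For every instance and every $\gamma\in(0,1)$,
\[
\OPT-\NULL\le\big(8+\Lambda(\gamma W)\big)(\DPI(\gamma)-\NULL).
\]
\end{lemma}

\begin{proof}
Fix a period and patients $i,j$ with $x_j\le x_i$, and let $D=w_j/w_i$. By the matching property, \eqref{eq:gain}, and \eqref{eq:compare} at $s=0$, it suffices to show that $D\le\Lambda(\gamma W)+7$.

Since $w_i\ge z^\gamma_i\ge z^\gamma_j$, Lemma~\ref{lem:basic} gives $D\le2n$. We may therefore assume $n\ge3$. Put $\delta=2^{2-n}\le1/2$, and note that $\delta D\le2n\delta\le3$.

Consider any patient, and let $\rho=b-\gamma\tau$. If $\rho\ge0$, then $0\le e_n(\rho)\le e_n(b)$. If $\rho<0$, then $|\rho|\le\min\{a,1/2\}$, so $|e_n(\rho)|\le2|\rho|^n\le\delta a$. In both cases \eqref{eq:recip} gives
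\[
(1-\delta)a\le\frac{\tau}{x}\le(1+\delta)\frac{\tau}{w}.
\]
Hence $w_j\le(1+\delta)x_i$ and $a_i/\tau_i\le1/((1-\delta)x_i)$. Using \eqref{eq:recip}, $e_n(b_i)\le1/n$ and $w_j\le n$,
\[
D=\frac{w_j\,(a_i+e_n(b_i))}{\tau_i}\le\frac{1+\delta}{1-\delta}+\frac1{\tau_i}\le3+\frac1{\tau_i}.
\]
So $\tau_iD\le4$.

Since $w_j\le(1+\delta)x_i$, the calculation in \eqref{eq:pair} holds with $1+\delta$ in place of $K$. Using $\ell(c)\le1/(1-c)$ and $1+\delta\le1/(1-\delta)$, it gives $(1-\delta)(1-\gamma\tau_i)D\le\Lambda(\gamma W)$. Therefore
\[
D\le\Lambda(\gamma W)+\delta D+\tau_iD\le\Lambda(\gamma W)+7.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Let $\Psi=(1+\Lambda(\gamma\omega))\,\mathcal R(\gamma,\omega)$. We must show that $\Psi\to1$ uniformly in $\gamma$.

For each $\eta$, Theorem~\ref{thm:tight} with $B=\lceil C\rceil$ gives $\Psi\le1+\eta$ for all $\gamma$ once $\omega\ge C$.

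If $\gamma\le\omega^{-1/2}$, then Theorem~\ref{thm:main} gives $\Psi\ge1-\omega^{-1/2}$. If $\gamma>\omega^{-1/2}$, then Lemma~\ref{lem:additive} gives
\[
\Psi\ge\frac{1+\Lambda(\gamma\omega)}{8+\Lambda(\gamma\omega)}\ge1-\frac{7}{\Lambda(\sqrt\omega)} .
\]
Both lower bounds tend to 1 as $\omega\to\infty$.
\end{proof}

\end{document}
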